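# Efficient online learning of convex sets on minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time online learner for arbitrary geodesically convex sets on every proper minor-closed class of edge-weighted graphs. Earlier algorithms for this problem either take time exponential in the VC dimension or have mistake bounds that are polynomially far from optimal, already on planar graphs. On a planar graph with $n$ vertices, our algorithm learns the convex hull of $k$ vertices with $O(k\log n)$ mistakes, which is optimal in the worst case. The same bound holds whenever an apex graph is excluded as a minor. For any other excluded minor, the algorithm is within a factor $O(\log^2 n)$ of the optimal mistake bound on every graph of the class. The bounds follow from a triangulation theorem: convex sets in these graphs are unions of few convex hulls of constantly many vertices. We also determine exactly the minor-closed classes on which the number of such hulls can be bounded in terms of $k$ alone.

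**Keywords:** online learning · graph convexity · graph minors.

## 1 Introduction

We consider online node classification where the positive class is geodesically convex and nothing is assumed about the negative class. Thiessen and Gärtner [19] introduced this problem and gave two algorithms. Halving makes $O(\mathrm{VC}\cdot\log n)$ mistakes, where VC is the VC dimension of the convex sets, but its implementation takes time $n^{O(\mathrm{VC})}$. Their shortest path cover algorithm is efficient, but its bound can be polynomial in $n$ even for constant VC. They left more general efficient and near-optimal algorithms as future work. We provide one for all proper minor-closed classes.

Other efficient algorithms mostly need the negative class to be convex as well. Finding a consistent geodesic halfspace is NP-hard [16], but tractable on planar and bipartite graphs [6] and on several metric classes [13]. Sokolov et al. [18] learn halfspaces of minor-free graphs in the self-directed model, and Bressan et al. [1,2] learn halfspaces of the induced path convexity. Halfspaces of minor-free graphs have bounded VC dimension. Convex sets do not: already a star has exponentially many. Nor is there a generic way to make Halving efficient from an optimisation oracle [21]. To our knowledge, no efficient near-optimal learner for convex sets was known even on planar graphs.

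Our main step is a graph analogue of triangulating a convex polygon. It turns the target into a short disjunction over polynomially many features, to which we apply Winnow [10]. Winnow has been used in this way for geometric concepts [11] and on graphs [1,2]. The proofs borrow fundamental cycles of shortest path trees [9,20], tree-cotree decompositions [5], the use of Sperner's lemma to split a disc along paths [14,3], and heavy paths [17].

## 2 Background

Input graphs are finite, simple and connected, and have positive edge weights. We write $n=|V|\geq 2$, and logarithms have base 2. For $W\subseteq V$, the set $N(W)$ consists of the vertices outside $W$ with a neighbour in $W$.

### 2.1 Online learning

The learner knows the graph $G=(V,E)$, but not the target $C\subseteq V$. In each round an opponent presents a vertex, the learner predicts whether it is in $C$, and the label is revealed. The best mistake bound of a deterministic learner for a class $\mathcal C$, ignoring runtime, is the Littlestone dimension $\mathrm{Ldim}(\mathcal C)\geq\mathrm{VC}(\mathcal C)$ [10].

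### 2.2 Convexity spaces

A set is *convex* if it contains all shortest paths between its vertices. Let $\mathcal C$ be the family of convex sets and $\sigma(A)$ the smallest convex superset of $A$, which is computable in polynomial time. A *$c$-hull* is a set $\sigma(A)$ with $|A|\leq c$.

The *hull number* $h(C)$ of a convex set $C$ is the least size of a set $X$ with $\sigma(X)=C$. A set $R$ is *independent* if $r\notin\sigma(R\setminus\{r\})$ for all $r\in R$, or equivalently, if $\mathcal C$ shatters $R$. Let $\rho(C)$ be the largest size of an independent subset of $C$. As a minimum hull set is independent,
$$h(C)\leq\rho(C)\leq\mathrm{VC}(\mathcal C)\leq \mathrm{Ldim}(\mathcal C).\tag{1}$$
Subsets of a convex set $C$ have the same hulls in $G[C]$ as in $G$.

**Lemma 1.** *Let $K$ be convex.*

*(i) If $W\cap K=\emptyset$ and $N(W)\subseteq K$, then $V\setminus W$ is convex.*

*(ii) If $\sigma(X)=V$, then every vertex outside $K$ is joined to $X$ by a path in $G-K$.*

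*Proof.* Suppose a shortest path has both ends outside $W$ and meets $W$. Then it has a subpath through $W$ with both ends in $N(W)\subseteq K$, contradicting the convexity of $K$. This proves (i). If a component $W$ of $G-K$ missed $X$, then $V\setminus W$ would be a proper convex superset of $X$. This proves (ii). □

### 2.3 Graph minors

An *apex graph* is a graph that becomes planar after deleting at most one vertex. In a tree decomposition $(T,(B_t))$, the *adhesion set* of an edge $e=tt'$ of $T$ is $S(e)=B_t\cap B_{t'}$. The *torso* at $t$ is $G[B_t]$ with the adhesion sets at $t$ completed to cliques. If a path of $G$ has both ends in $B_t$, its vertices in $B_t$ form a path in the torso, called its *trace*.

A graph is *$a$-almost-embeddable* if deleting a set $A$ of at most $a$ *apices* leaves a union $G_0\cup G_1\cup\dots\cup G_s$ with $s\leq a$ and the following properties.

- $G_0$ is drawn in a compact connected surface $\Sigma$ of Euler genus at most $a$ with $s$ boundary cycles.
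- The *vortices* $G_1,\dots,G_s$ are pairwise disjoint.
- The $i$-th boundary cycle meets $G_0$ exactly in the common vertices $z_1,\dots,z_m$ of $G_0$ and $G_i$, in this order. We call these *society vertices*.
- $G_i$ has a path decomposition $Y(z_1),\dots,Y(z_m)$ with $z_j\in Y(z_j)$ and $|Y(z_j)|\leq a$.

**Theorem 2 (Robertson and Seymour [15]; Dvořák and Thomas [4, Theorem 12]).** *For every graph $H$ there is an $a$ such that every $H$-minor-free graph has a tree decomposition with $a$-almost-embeddable torsos. If $H$ is an apex graph, one can further require that in each torso the apices are adjacent only to apices and to vertices of vortices.*

Almost-embeddable graphs exclude a fixed complete minor [8], and excluding a complete minor bounds the average degree [12]. This gives the following.

**Proposition 3.** *For every $a$ there is a $\delta$ such that every minor of an $a$-almost-embeddable graph has a vertex of degree at most $\delta$. In particular, the adhesion sets in Theorem 2 have size at most $\delta+1$.*

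## 3 Learning unions of small hulls

We first state the triangulation theorem and derive the mistake bounds from it. Table 1 compares them with the previous ones.

**Theorem 4.** *Let $C$ be a non-empty convex set of $G$ and let $k=h(C)$.*

*(a) If $G$ has Euler genus at most $g$, then $C$ is a union of at most $6k+12g$ many $5$-hulls.*

*(b) For every apex graph $H$ there is a $c$ such that, if $G$ is $H$-minor-free, $C$ is a union of at most $ck$ many $c$-hulls.*

*(c) For every graph $H$ there is a $c$ such that, if $G$ is $H$-minor-free, $C$ is a union of at most $c\,\rho(C)\log(2k)$ many $c$-hulls.*

Unlike in Carathéodory's theorem, the small hulls may be generated by any vertices of $C$, not only by those of a given hull set.

Table 1: Mistake bounds for a convex target $C$ with $k=h(C)$. Here $\mathcal S$ is a shortest path cover and $d(G)$ is the diameter.

| algorithm | graphs | mistakes | runtime |
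|---|---|---|---|
| Halving [19] | all | $O(\mathrm{VC}(\mathcal C)\log n)$ | $n^{O(\mathrm{VC}(\mathcal C))}$ |
| path cover [19] | all | $O(\lvert\mathcal S\rvert\log d(G))$ | $n^{O(1)}$ |
| Algorithm 1 | Euler genus $g$ | $O((k+g)\log n)$ | $n^{O(1)}$ |
| Algorithm 1 | $H$-minor-free, $H$ apex | $O_H(k\log n)$ | $n^{O_H(1)}$ |
| Algorithm 1 | $H$-minor-free | $O_H(\rho(C)\log(2k)\log n)$ | $n^{O_H(1)}$ |

### 3.1 Winnow on hulls

> **Algorithm 1:** Winnow on $c$-hulls
>
> **Input:** graph $G$, integer $c$
>
> 1. For each tuple $A\in V^c$, compute $\sigma(A)$ and set $w_A=1$.
> 2. On vertex $x$, predict positive if and only if $\sum_{A:\,x\in\sigma(A)}w_A\geq n^c$.
> 3. After a false negative, double all $w_A$ with $x\in\sigma(A)$. After a false positive, halve them.

The algorithm needs no embedding, no tree decomposition and no knowledge of $k$. We recall the standard analysis of Winnow, allowing for noise.

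**Lemma 5.** *Let $U$ be a union of $m\geq1$ many $c$-hulls. If the labels disagree with $U$ in at most $M^\star$ rounds, Algorithm 1 makes at most $3m(c\log n+1+M^\star)+2$ mistakes.*

*Proof.* Let there be $p$ false negatives and $q$ false positives. The total weight starts at $n^c$ and stays positive. A false negative adds less than $n^c$ and a false positive removes at least $n^c/2$. Hence $q\leq 2p+2$.

Let $\Psi$ be the sum of $\log w_A$ over the $m$ tuples defining $U$. No weight exceeds $2n^c$, so $\Psi\leq m(c\log n+1)$. In a round that agrees with $U$, a false negative raises $\Psi$ by at least one, and a false positive leaves it unchanged. Any other round either lowers $\Psi$ by at most $m$ or contributes at most one false negative. Thus $p\leq m(c\log n+1+M^\star)$. □

Theorem 4, Lemma 5 and (1) give our main result.

**Theorem 6.** *Algorithm 1 achieves the bounds of Table 1 for every non-empty convex target, with $c=5$ for the genus bound and $c=c(H)$ otherwise. In particular, on every $H$-minor-free graph it runs in polynomial time and makes $O_H(\mathrm{Ldim}(\mathcal C)\log^2 n)$ mistakes. If $H$ is an apex graph, it makes $O_H(\mathrm{VC}(\mathcal C)\log n)$ mistakes.*

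It remains to prove Theorem 4. Replacing $G$ by $G[C]$, we assume in its proof that $C=V$. We fix a set $X$ with $\sigma(X)=V$ and $|X|=k$. The case $|C|=1$ is trivial.

### 3.2 Planar graphs and graphs of bounded genus

*Proof of Theorem 4(a).* Take a cellular embedding of $G$ in a closed surface of Euler genus at most $g$. Put a new vertex in each face and join it to every corner of that face. This gives a multigraph $\Delta$ whose faces are triangles.

Fix $x_0\in X$. Let $T$ be a shortest path tree of $G$ rooted at $x_0$, with the new vertices attached as leaves. The vertices of $G$ on any root path of $T$ lie in $\sigma(\{x_0,v\})$ for some $v\in V$.

Let $\Delta^*$ be the graph on the triangles whose edges are dual to the edges outside $T$. It is connected and has maximum degree at most three. By Euler's formula, it consists of a spanning tree $T^*$ and at most $g$ further edges. Mark the ends of these further edges, and mark one triangle at each vertex of $X$. Then also mark the nodes of degree three in the smallest subtree of $T^*$ containing the marked nodes. In total, $\mu\leq 2(k+2g)-1$ nodes are marked.

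Deleting the marked nodes leaves at most $2\mu+1$ components. Each is joined to the rest of $\Delta^*$ by at most two edges. Let $Q$ be such a component, and let $\partial Q$ consist of the edges of $\Delta$ on exactly one triangle of $Q$. All degrees in $\partial Q$ are even, and at most two of its edges are outside $T$. So $\partial Q$ is the sum modulo two of at most two fundamental cycles, and its vertices lie on four root paths. Hence some $5$-hull $K$ contains all vertices of $G$ on $\partial Q$.

Let $W$ be the set of vertices of $G-K$ on triangles of $Q$. A vertex $w\in W$ is not on $\partial Q$, so all triangles around it belong to $Q$. Therefore $w\notin X$, and all neighbours of $w$ in $G$ are in $W\cup K$. Lemma 1(ii) gives $W=\emptyset$.

The vertices of $G$ on a marked triangle lie in a $2$-hull. So $3\mu+1\leq 6k+12g$ hulls cover $V$. □

## 4 Learning on minor-free graphs

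The preceding proof fails in the presence of apices. Shortest paths may all run through an apex, and then they no longer separate the surface. We replace them by paths that avoid the apices and still lie in small hulls. These paths may cross each other and end at many different roots. We show that crossings do no harm, and that the number of roots is controlled by the VC dimension.

### 4.1 Cutting a surface

Let $\Delta$ be a triangulation of a compact connected surface $\Sigma$ of Euler genus $g$, possibly with boundary. Let $Z$ be a set of at least three vertices that meets every boundary cycle. For each vertex $p$, let $P_p$ be an arbitrary path in $\Delta$ from $p$ to $Z\cup\partial\Sigma$. Call a path *short* if its vertices lie on $P_p\cup P_q$ for some $p,q$. In the next lemma, the two ends of an added path or of a side may coincide.

**Lemma 7.** *There is a subgraph $F$ of $\Delta$ with the following properties.*

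*(i) $F$ arises from $Z\cup\partial\Sigma$ by successively adding $O(|Z|+g)$ short paths, each meeting the previous graph only in one or both of its ends.*

*(ii) $F$ has $O(|Z|+g)$ faces, and all are open discs.*

*(iii) The boundary walk of each face is a concatenation of at most seven* sides. *A side is either a piece of an added path or an* arc, *that is, a path in $\partial\Sigma$ whose inner vertices are outside $Z$ and have degree two in $F$.*

*Proof.* We start with $F=Z\cup\partial\Sigma$ and first turn all faces into discs. Homology is taken modulo two. Initially $\mathrm H_1(\Sigma,F)$ has dimension $O(|Z|+g)$.

Let $P'_p$ be $P_p$ stopped at its first vertex in $F$. A relative cycle $\gamma$ has even degree at every vertex outside $F$, so
$$\gamma=\sum_{pq\in\gamma}(P'_p+pq+P'_q).$$
If $\mathrm H_1(\Sigma,F)\neq0$, some chain $P'_p+pq+P'_q$ therefore has a non-zero class. Add the pendant path $P'_p$ to $F$, which does not change the homology. Now cut the walk consisting of $pq$ and $P'_q$ at its visits to $F$. One piece has a non-zero class. This piece is short, and adding it lowers the dimension by one.

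After $O(|Z|+g)$ steps, $\mathrm H_1(\Sigma,F)=0$. Lefschetz duality gives $\mathrm H^1(\Sigma\setminus F)=0$, so all faces are open discs. Cut $F$ into sides at $Z$ and at the ends of the added paths. Each side occurs at most twice on face boundaries, so the faces have $O(|Z|+g)$ sides in total.

We next split each face with $m\geq8$ sides. Cut it open to a triangulated closed disc. Group its sides into four consecutive stretches $J_1,\dots,J_4$, each with at least $\lfloor m/4\rfloor$ sides. Give colour $i$ to all vertices of $J_i$ except the last. Give each interior vertex $p$ the colour of the first boundary vertex on $P_p$.

Apply Sperner's lemma with colours 3 and 4 identified. It gives a triangle coloured $1,2,3$ or $1,2,4$, and hence an edge $pq$ coloured $1,3$ or $2,4$. This edge and the initial parts of $P_p$ and $P_q$ contain a short path through the face between opposite stretches. Add this path to $F$ as one new side. The two new faces have $m'$ and $m''$ sides, where
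$$m'+m''\leq m+4\qquad\text{and}\qquad \lfloor m/4\rfloor+1\leq m',m''\leq m-1 .$$
We do not subdivide the sides of other faces. An arc borders only one face, so inner vertices of arcs keep degree two.

Repeating this, a face with $m\leq15$ sides yields at most $2^8$ final faces. For $m\geq16$ we have $m',m''\geq5$ and $(m'-4)+(m''-4)\leq m-4$. By induction, a face with $m\geq5$ sides yields at most $2^8(m-4)$ final faces. Summing over the faces proves the lemma. □

### 4.2 Covering a torso

Fix a tree decomposition of $G$ as in Theorem 2. Until the end of Section 4.3, implicit constants depend only on $a$.

**Lemma 8.** *Let $\widehat G$ be the torso at $t$, with apex set $A$ and embedded part $G_0$. Let $A^+,Z,R\subseteq B_t$ with $A\subseteq A^+$, and put $K=\sigma(A^+)$. Suppose that*

*(A1) every path in $G$ from $B_t$ to $X$ meets $Z$;*

*(A2) for each $v\in V(G_0)\setminus K$ there are an $r\in R$ and a path $P_v$ in $G_0$ from $v$ to $R$ or to a society vertex, such that $V(P_v)\subseteq\sigma(A^+\cup\{v,r\})$.*

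*Then there are $O(|Z|+|R|+1)$ hulls, each generated by $A^+$ and $O(1)$ further vertices, such that every clique of $\widehat G$ is contained in one of them.*

*Proof.* Extend $G_0$ to a triangulation $\Delta$ of $\Sigma$ by adding vertices and edges. Let $Z'$ consist of

- the vertices of $Z\cup R$ in $G_0$;
- for each $y\in Z$ in a vortex, one society vertex $z$ with $y\in Y(z)$;
- the first and last society vertex of each vortex, and three arbitrary vertices of $\Delta$.

Condition (A2) defines $P_v$ for $v\in V(G_0)\setminus K$. From any other vertex $p$ of $\Delta$, follow a path until it first meets $Z'\cup\partial\Sigma\cup(V(G_0)\setminus K)$. If it arrives at some $v\in V(G_0)\setminus K$, continue along $P_v$. Removing loops gives $P_p$. With this choice, the vertices of $G$ on any short path lie in the hull of $A^+$ and four further vertices. Let $F$ be given by Lemma 7 for $Z'$.

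*Each face lies in a small hull.* For a face $D$, let $K_D$ be the hull of the following vertices: the set $A^+$, four vertices as above for each side that is not an arc, and the two *end bags* of each arc. The end bags are the bags of the first and last society vertex on the arc, if there are any. Let $\Omega_D$ consist of the vertices of $G_0$ in the closure of $D$ and the bags of all society vertices on arcs of $D$. We claim that
$$\Omega_D\subseteq K_D.\tag{2}$$

Let $w\in\Omega_D\setminus K_D$. We first show that $w\notin Z$ and that all neighbours of $w$ in $\widehat G$ belong to $\Omega_D\cup A$. Note that the only sides of $D$ that can contain $w$ are arcs.

If $w$ is in no vortex, it is not on $\partial\Sigma$, so it lies in the open face $D$. Both assertions follow, as $Z'\subseteq V(F)$.

If $w$ is in a vortex, it lies in a bag on some arc $J$ of $D$, but not in an end bag of $J$. The first and last society vertices of the vortex are in $Z'$, so the bags on $J$ form an interval of the path decomposition. Hence every bag containing $w$ belongs to an inner vertex of $J$. These inner vertices are not in $Z'$, so $w\notin Z$. All neighbours of $w$ in the vortex are in $\Omega_D$. If $w$ is itself a society vertex, it is an inner vertex of $J$ and has degree two in $F$. So its neighbours in $G_0$ are in $\Omega_D$ as well.

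By Lemma 1(ii) and (A1), there is a path from $w$ to $Z$ in $G-K_D$. As $A\subseteq K_D$, its trace cannot leave $\Omega_D\setminus K_D$. But this set misses $Z$. This contradiction proves (2).

*Each clique lies in a small hull.* All our hulls contain $A$, so it suffices to treat cliques of $\widehat G-A$. A clique with a vertex in an open face $D$ is contained in $\Omega_D\subseteq K_D$. Every other clique is a clique of the graph $\Gamma$ consisting of $\Delta[V(F)]$ and the vortices, with each vortex bag completed to a clique. Enlarging $\Sigma$ slightly between the society vertices shows that $\Gamma$ is $a$-almost-embeddable.

Partition $V(F)$ into $O(|Z'|)$ connected parts: the single vertices of $Z'\setminus\partial\Sigma$, the new vertices of each added path, and disjoint subpaths of arcs covering the vertices of $\partial\Sigma$. Add each remaining vortex vertex $y$ to the part of a society vertex $z$ with $y\in Y(z)$. Every part is connected in $\Gamma$. Its vertices in $G$ lie in the hull of $A^+$ and $O(1)$ further vertices; for the parts on arcs this is (2).

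Contract the parts. By Proposition 3, they can be ordered so that each has at most $\delta$ later neighbours. For each part, take the hull of its generators and those of its later neighbours. A clique of $\Gamma$ is contained in the hull belonging to the earliest part it meets. Together with the sets $K_D$, these hulls prove the lemma. □

### 4.3 Counting roots

Let $K$ be convex. Call $u,v\notin K$ *$K$-linked* if they lie in the same component of $G[\sigma(K\cup\{u,v\})\setminus K]$. Linked pairs will supply the paths in (A2), and unlinked pairs give independence.

**Lemma 9.** *If no two distinct vertices of $R\subseteq V\setminus K$ are $K$-linked, then $r\notin\sigma(K\cup(R\setminus\{r\}))$ for all $r\in R$.*

*Proof.* Put $L_r=\sigma(K\cup\{r\})\setminus K$. Lemma 1(ii), applied inside $\sigma(K\cup\{r\})$, shows that $L_r$ is connected. For distinct $r,r'\in R$, the sets $L_r$ and $L_{r'}$ thus lie in different components of $G[\sigma(K\cup\{r,r'\})\setminus K]$. So they are disjoint, and every shortest path between them meets $K$. Such a path splits into a shortest path in $K\cup L_r$ and one in $K\cup L_{r'}$. Hence $K\cup\bigcup_{r'\in R\setminus\{r\}}L_{r'}$ is convex, and it does not contain $r$. □

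*Proof of Theorem 4(b) and (c).* For each $x\in X$ choose a node $t_x$ with $x\in B_{t_x}$, and root $T$ at one of these nodes. Let $\Lambda$ be their closure under lowest common ancestors, so $|\Lambda|<2k$.

We regard $\Lambda$ as a rooted tree in which the parent of a node is its nearest proper ancestor in $\Lambda$. For a non-root $u\in\Lambda$, let $e_u$ and $e'_u$ be the first and last edge of the path in $T$ from $u$ to this parent. For $t\in\Lambda$, put
$$Z_t=\{x\in X\mid t_x=t\}\ \cup\ S(e_t)\ \cup\bigcup_{u\text{ child of }t\text{ in }\Lambda}S(e'_u).$$
Here and below, undefined terms are omitted. Each $Z_t$ satisfies (A1), and $\sum_t|Z_t|=O(k)$. Let $A_t$ be the apex set of the torso at $t$.

Suppose we have sets $A_t^+\supseteq A_t$ of size $O(1)$ and sets $R_t$ satisfying (A2) for all $t\in\Lambda$. We show that $V$ is then covered by
$$O\Big(k+\sum_{t\in\Lambda}|R_t|\Big)\tag{3}$$
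hulls of $O(1)$ vertices each.

Lemma 8 covers every clique, and so every vertex, of the torsos at $\Lambda$. Any other vertex occurs only in bags of one component $T'$ of $T-\Lambda$. Let $W$ be the set of all vertices that occur only in bags of $T'$. It misses $X$, and $N(W)$ is contained in the adhesion sets of the edges leaving $T'$. By Lemma 1(ii), $W$ lies in the hull of these adhesion sets.

At most two edges leave $T'$, because $\Lambda$ is closed under lowest common ancestors. If there is one, its adhesion set is a clique of a torso at $\Lambda$, so $W$ is already covered. Fewer than $|\Lambda|$ components have two such edges, and we use one more hull for each of them. This proves (3).

*Part (b).* Take $A_t^+=A_t$ and $R_t=\{r\}$ for any $r\in B_t$. For $v\in V(G_0)$, take the trace of a shortest $v$-$r$ path, and stop it at its first society vertex if it has one. By the last assertion of Theorem 2, the result is a path in $G_0$. It lies in $\sigma(\{v,r\})$. So (A2) holds, and (3) is $O(k)$.

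*Part (c).* For each non-leaf $t\in\Lambda$, declare one child $u(t)$ with the most descendants in $\Lambda$ *heavy*, and the other children *light*. Put
$$A_t^+=A_t\cup S(e_t)\cup S(e'_{u(t)}),\qquad K_t=\sigma(A_t^+).$$
Let $R_t$ be a maximal subset of $B_t\setminus K_t$ in which no two distinct vertices are $K_t$-linked.

By maximality, each $v\in V(G_0)\setminus K_t$ is joined to some $r\in R_t$ by a path in $\sigma(A_t^+\cup\{v,r\})\setminus K_t$. The trace of this path avoids the apices. Stopped at its first society vertex, if it has one, it is a path in $G_0$. So (A2) holds.

It remains to count the roots. The *level* of $t\in\Lambda$ is the number of light nodes among $t$ and its ancestors. It is at most $\log|\Lambda|$. We claim that the sets $R_t$ on one level are disjoint and that their union is independent.

Let $T_t$ be the component of $T-\{e_t,e'_{u(t)}\}$ containing $t$. Let $U_t$ be the set of vertices that occur only in bags of $T_t$. Then $R_t\subseteq U_t$ and $N(U_t)\subseteq K_t$. A proper descendant of $t$ on the same level lies below $e'_{u(t)}$. So the subtrees $T_t$ on one level are disjoint, and hence so are the sets $U_t$.

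Let $r\in R_t$ and $K'=\sigma(K_t\cup(R_t\setminus\{r\}))$. By Lemma 9, $r$ belongs to $W=U_t\setminus K'$. As $N(W)\subseteq K'$, Lemma 1(i) shows that $V\setminus W$ is convex. This set contains all roots on the level of $t$ except $r$, which proves the claim.

Each level thus has at most $\rho(V)$ roots, and $\sum_t|R_t|\leq\rho(V)(1+\log(2k))$. Since $k\leq\rho(V)$, the bound (3) is $O(\rho(V)\log(2k))$. □

### 4.4 Lower bounds

The planar mistake bound cannot be improved, even on trees and with unlimited runtime.

**Proposition 10.** *For $k\geq2$ and $\ell\geq1$ there is a tree with $n=k\ell+1$ vertices on which every deterministic learner makes at least $k\lfloor\log(\ell+1)\rfloor$ mistakes for some convex target $C$ with $h(C)\leq k$.*

*Proof.* Join $k$ paths of length $\ell$ at a common end. This centre, together with any initial segment of each path, is a convex set of hull number at most $k$. The opponent runs a binary search on each path separately. □

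For $k\leq n^{1-\varepsilon}$ this is $\Omega_\varepsilon(k\log n)$. The next result explains why part (c) of Theorem 4 needs a different parameter than part (b).

**Theorem 11.** *For a minor-closed class of graphs, the following are equivalent.*

*(i) Some apex graph is not in the class.*

*(ii) There are a constant $c$ and a function $f$ such that every convex set $C$ of a graph in the class is a union of at most $f(h(C))$ many $c$-hulls.*

*Proof.* Theorem 4(b) shows that (i) implies (ii). For the converse, fix $c\geq1$ and put $q=2c+1$. We construct arbitrarily large apex graphs with $h(V)\leq q$ in which every $c$-hull has at most $4c^2+1$ vertices.

Let $\Gamma$ be the grid $\mathbb Z^2$ modulo the translation by $(q,-q)$. It is $4$-regular and embeds in a cylinder. Its *rings* are the sets on which the coordinate sum is constant. Each ring has $q$ vertices, and each vertex has two non-adjacent neighbours in the previous ring. Let $G$ consist of any number of consecutive rings and a vertex $u$ adjacent to all others, with unit weights. Then $G$ is an apex graph, and the hull of its first ring is $V$.

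Let $|A|\leq c$. We use the folklore perimeter argument from bootstrap percolation. Start with $S=A\setminus\{u\}$, and repeatedly add a vertex of $\Gamma$ with at least two neighbours in $S$. The number of edges of $\Gamma$ leaving $S$ never increases, so it stays at most $4c$. Thus $S$ has at most $2c$ maximal horizontal or vertical runs. In particular, it misses one of the $q$ vertical lines of $\Gamma$.

Any $q$ consecutive vertices of a horizontal line meet all vertical lines. So every horizontal run has at most $2c$ vertices, and $|S|\leq4c^2$ throughout. When the process stops, $(S\cap V)\cup\{u\}$ is convex in $G$, because $G$ has diameter two. This set contains $A$. □

## 5 Discussion

**Unions, noise and several classes.** Covers by small hulls can be combined. On a planar graph, Algorithm 1 therefore learns a union of non-empty convex sets $C_1,\dots,C_q$ with $O(\sum_i h(C_i)\log n)$ mistakes, without knowing $q$. If $M^\star$ labels are corrupted, Lemma 5 replaces $\log n$ by $\log n+M^\star$. For $q$ convex classes, run one copy per class and predict a class whose copy answers positively, if there is one. Every mistake is a mistake of some copy, so the same sum bounds the total. The other cases of Theorem 4 extend in the same way.

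**Comparison to previous bounds.** On the $\sqrt n\times\sqrt n$ grid, every shortest path cover has at least $\sqrt n/2$ paths. A convex set can also cut $\sqrt n$ edges, so bounds based on the cut-size [7] are polynomial in $n$ too. Our bound is $O(\log n)$. Halving is efficient on this grid, but its known implementation is not polynomial on planar graphs of growing VC dimension. Moreover, its bound refers to the whole graph, while ours refers to the target. The hull of ten vertices in a planar graph costs $O(\log n)$ mistakes even if the VC dimension is linear in $n$.

## 6 Conclusion

We have shown that convex sets in minor-free graphs are unions of few small hulls, and hence can be learned online in polynomial time with near-optimal mistake bounds. When an apex graph is excluded, the algorithm matches the $O(\mathrm{VC}(\mathcal C)\log n)$ bound of Halving and adapts to the hull number of the target.

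Two gaps remain. For general excluded minors, we lose a factor $\log(2k)$ against Halving, and we do not know whether $O_H(k\log n)$ mistakes are possible in polynomial time. By Theorem 11, such a bound cannot come from covers by small hulls. Also, outside the genus bound, the exponent of our runtime depends on the excluded minor.

## References

1. Bressan, M., Chepoi, V., Esposito, E., Thiessen, M.: Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186 (2025)
2. Bressan, M., Esposito, E., Thiessen, M.: Efficient algorithms for learning monophonic halfspaces in graphs. In: COLT (2024)
3. Dujmović, V., Joret, G., Micek, P., Morin, P., Ueckerdt, T., Wood, D.R.: Planar graphs have bounded queue-number. Journal of the ACM **67**(4) (2020)
4. Dvořák, Z., Thomas, R.: List-coloring apex-minor-free graphs. arXiv:1401.1399 (2014)
5. Eppstein, D.: Dynamic generators of topologically embedded graphs. In: SODA (2003)
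6. Glantz, R., Meyerhenke, H.: On finding convex cuts in general, bipartite and plane graphs. Theoretical Computer Science **695**, 54–73 (2017)
7. Herbster, M., Pontil, M., Wainer, L.: Online learning over graphs. In: ICML (2005)
8. Joret, G., Wood, D.R.: Complete graph minors and the graph minor structure theorem. Journal of Combinatorial Theory, Series B **103**(1), 61–74 (2013)
9. Lipton, R.J., Tarjan, R.E.: A separator theorem for planar graphs. SIAM Journal on Applied Mathematics **36**(2), 177–189 (1979)
10. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning **2**(4), 285–318 (1988)
11. Maass, W., Warmuth, M.K.: Efficient learning with virtual threshold gates. Information and Computation **141**(1), 66–83 (1998)
12. Mader, W.: Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Mathematische Annalen **174**, 265–268 (1967)
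13. Nair, N.: Halfspace separation in geodesic convexity. arXiv:2604.16159 (2026)
14. Pilipczuk, M., Siebertz, S.: Polynomial bounds for centered colorings on proper minor-closed graph classes. In: SODA (2019)
15. Robertson, N., Seymour, P.D.: Graph minors. XVI. Excluding a non-planar graph. Journal of Combinatorial Theory, Series B **89**(1), 43–76 (2003)
16. Seiffarth, F., Horváth, T., Wrobel, S.: Maximal closed set and half-space separations in finite closure systems. In: ECMLPKDD (2019)
17. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. Journal of Computer and System Sciences **26**(3), 362–391 (1983)
18. Sokolov, G., Thiessen, M., Akhmejanova, M., Vitale, F., Orabona, F.: Self-directed learning of convex labelings on graphs. arXiv:2409.01428 (2024)
19. Thiessen, M., Gärtner, T.: Online learning of convex sets on graphs. In: ECMLPKDD (2022)
20. Thorup, M.: Compact oracles for reachability and approximate distances in planar digraphs. Journal of the ACM **51**(6), 993–1024 (2004)
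21. Wu, C.: The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757 (2026)
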